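# Separation Bounds for Unlabeled Unit-Disc Motion Planning in Simple Polygons with $n$ Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the separation that guarantees a solution to unlabeled motion planning for unit discs in a simple polygon depends on the number $n$ of edges. Throughout, each component of the free space contains equally many start and target positions. It is known that a solution may fail to exist if two starts are closer than $4$, or if a start and a target are closer than $3$. The known examples approximate curved workspaces.

Let $\lambda=5+2\sqrt6$. We prove that there is a constant $\kappa>0$ such that a solution exists, for any number of robots, under either of the following conditions:

1. All start and target positions are pairwise at least $4-\kappa\lambda^{-n}$ apart.
2. Every start is at least $3-\kappa\lambda^{-n/2}$ from every target, while any two starts, and any two targets, are at least $30$ apart.

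Two-robot instances show that both $n$-dependent bounds are tight up to the value of $\kappa$. Hence an example that comes within $\varepsilon$ of one of the two known bounds, while keeping the other separation large, needs $\Theta(\log(1/\varepsilon))$ edges. If non-adjacent edges are at least $\sigma\le 1$ apart, the two bounds may be replaced by $4-\kappa\sigma^2$ and $3-\kappa\sigma$, and these orders are tight as well.

## 1 Introduction

When a fleet of identical robots has to occupy a set of locations, it is often immaterial which robot goes where. This is the *unlabeled* multi-robot motion-planning problem. It is hard in general, but for unit discs in a simple polygon it becomes easy once the start and target positions are spread out. Adler et al. [3] showed that pairwise distance $4$ guarantees a solution, provided each component of the free space has as many starts as targets.

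Banyassady et al. [6] split this condition into a *monochromatic* separation $\mu$, between two starts or two targets, and a *bichromatic* separation $\beta$, between a start and a target. They gave an unsolvable instance with $\mu=4-\varepsilon$ and another with $\beta=3-\varepsilon$. In each, only one of the two separations causes the deadlock. Both workspaces have circular walls, which are approximated ever more finely as $\varepsilon\to0$, and the authors ask whether polygons of constant complexity would do.

We ask a quantitative question: *how much separation does a polygon with $n$ edges need?* An answer requires motion plans for arbitrarily many robots at separations where general polygons have none. We obtain them by showing that every nearly tight deadlock forces a specific pattern of edges in the workspace.

**Related work.** Without separation, the unlabeled problem is PSPACE-hard for unit squares [12] and for unit discs in polygons with holes [1]. Abrahamsen and Halperin [2] ask for an understanding of the range between the hard and the well-separated instances. For simple polygons, Adler et al. [3] gave the first lower bound, $4\sqrt2-2$. Besides their two lower bounds, Banyassady et al. [6] state upper bounds for $\mu=4$ and $\beta<4$, which we do not use. They approximate their examples by Dudley's theorem [8], which spends $O(\varepsilon^{-1/2})$ edges. This leaves gaps of order $1/n^2$ below $4$ and $3$.

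Other guarantees assume room around the start and target positions. Solovey et al. [13] require separation $4$ and distance $\sqrt5$ from the obstacles. Farhana et al. [9] obtain trade-offs, such as separation about $3.291$ with obstacle distance about $1.354$. The revolving areas of [4, 11] are a related assumption. In this paper a robot may touch the walls at its start and target. To our knowledge, no guarantee with $\mu<4$ or $\beta<3$ was known for general simple polygons in that setting.

**Contributions.** Let $\lambda=5+2\sqrt6\approx9.9$. For polygons with at most $n$ edges we prove the following, where $\kappa>0$ is an absolute constant.

| Always solvable | Sometimes unsolvable, with two robots |
|---|---|
| $\mu=\beta=4-\kappa\lambda^{-n}$ (Theorem 12) | $\mu=4-O(\lambda^{-n})$, $\beta$ arbitrarily large (Lemma 6) |
| $\mu=30$, $\beta=3-\kappa\lambda^{-n/2}$ (Theorem 14) | $\beta=3-O(\lambda^{-n/2})$, $\mu$ arbitrarily large (Lemma 7) |

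So for examples that keep the other separation large, the question of [6] has a negative answer. Corollary 15 gives the corresponding bounds in terms of feature size. We make no claim about instances in which both separations are well below these values.

The number $\lambda$ arises as follows. In a nearly tight deadlock, a robot must be confined between two internally tangent circles of radii $1$ and $3$, since otherwise it can step aside. One straight wall can confine it only while its distance from the point of tangency changes by a factor of about $\lambda$.

Section 2 collects basic facts and Section 3 gives the constructions, which are economical polygonal versions of the examples in [6]. Section 4 treats one component of the free space. Section 5 combines the components and proves the bichromatic bound.

Lemmas 1 and 2 are quantitative versions of Lemmas 2 and 3 of Adler et al. [3], and ordering the components by interference is also their idea. Robots that step aside and return appear in [4, 9, 11]. Successive tangents are the classical way to fit a polygon between two convex curves [5].

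## 2 Definitions and notation

The *workspace* $\mathcal W$ is a closed simple polygon. Its complement $\mathcal O$ is open and connected. We write $|xy|$ for distance and $D_r(x)$ for the open disc of radius $r$ about $x$. A point $x$ is *free* if $D_1(x)\cap\mathcal O=\emptyset$. By a *component* we mean a connected component of the set of free points. Robots move continuously through free points and must stay at least $2$ apart. The disc $D_2(x)$ is the *aura* of $x$.

An instance has sets $S$ and $T$ of free start and target positions. We call the points of $S\cup T$ *sites*. The instance is *balanced* if each component contains equally many starts and targets. It is *solvable* if robots placed on $S$ can be moved to occupy $T$. The separations $\mu$ and $\beta$ are lower bounds on the distances described above.

We often use the *median formula*: if $o$ is the midpoint of $pq$, then $|zo|^2=\frac12(|zp|^2+|zq|^2)-\frac14|pq|^2$.

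**Necks and detours.** A *neck* is a segment $ab$ with $a,b\in\mathcal O$ and $0<|ab|<2$. It contains no free point.

Let $x\ne y$ be free points such that the segment $xy$ lies in $\mathcal W$. This is automatic if $|xy|\le2$. Think of $xy$ as horizontal. For $b\in\mathcal O$ off the line $xy$, the *chord* of $b$ is the intersection of $D_1(b)$ with the line. The *cap* of $b$ is the part of $D_1(b)$ beyond the line. A chord contains neither $x$ nor $y$, so it is inside the segment or disjoint from it. A cap projects vertically onto its chord.

For $\xi\in xy$, let $h^+(\xi)$ be the supremum of the heights that caps reach above $\xi$. Let $h^-(\xi)$ be the supremum of the depths that they reach below $\xi$. An empty supremum is $0$. Both functions vanish at $x$ and $y$, and both are continuous, as suprema of equicontinuous families. The *detour* $\pi(x,y)$ is the graph of $h^+-h^-$.

The detour lies in the closed disc with diameter $xy$, because the relevant caps do. Thus its points $w$ satisfy $|wx|^2+|wy|^2\le|xy|^2$. For $0<\delta\le\frac12$ this gives:

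$$\text{if } |xp|\le\delta \text{ and } |xy|\le2+\delta,\text{ then each } w\in\pi(x,y) \text{ has } |wp|\le2-\delta \text{ or } |wy|\le4\sqrt\delta. \tag{1}$$

**Lemma 1.** *Let $x\ne y$ be free, with $xy\subset\mathcal W$.*

*(a) If $x$ and $y$ lie in different components, some neck meets every path in $\mathcal W$ from $x$ to $y$.*

*(b) If they lie in the same component, $\pi(x,y)$ is free.*

*(c) If they lie in the same component and $|xy|=2\sin\omega$ with $0<\omega\le\pi/2$, a free path of length at most $2\omega$ joins them.*

*Proof.* Suppose that a neck $ab$ crosses $xy$ transversally. Close it to a loop by a path in $\mathcal O$. The segment $xy$ crosses this loop exactly once, so the loop has different winding numbers about $x$ and $y$. Every path in $\mathcal W$ from $x$ to $y$ therefore meets $ab$, and the two points lie in different components. For (a) and (b), it remains to show that the detour is free when there is no such neck.

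Let $a,b\in\mathcal O$ lie on opposite sides of the line, with the chord of $b$ inside $xy$. We claim that $D_1(a)$ meets neither the cap nor the chord of $b$. Suppose $z$ is a common point. The set $D_1(a)\cup D_1(b)$ contains $ab$ and is star-shaped about $z$, so the triangle $azb$ has no free point. The triangle meets the line in a segment that meets the chord of $b$ and avoids $x$ and $y$. Then $ab$ is a neck crossing $xy$, a contradiction.

Consequently $h^+(\xi)$ and $h^-(\xi)$ are never both positive. If both vanish, $\xi$ lies in no chord. If $h^+(\xi)>0$, the detour point above $\xi$ avoids the unit discs of the lower obstacle points by the definition of $h^+$, and those of the upper ones by the claim. The case $h^-(\xi)>0$ is symmetric. Obstacle points on the line can be ignored because $\mathcal O$ is open.

For (c) we use midpoint subdivision, as is done for sets of positive reach [7]. The caps have height at most $1-\cos\omega$. So the detour point on the bisector of $xy$ is within $2\sin(\omega/2)$ of both $x$ and $y$. After $j$ rounds of subdivision, consecutive points are at most $2\omega/2^j$ apart. The free space is closed, so these points extend to a free $2\omega$-Lipschitz path on $[0,1]$. ∎

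**Lemma 2.** *Let $ab$ be a neck with midpoint $o$. Let $x,y$ be free points such that $|xy|<2$ and $xy$ meets $ab$. Then $|xo|<2$. Moreover, there is an absolute constant $\varepsilon_0>0$ such that $|xo|>2-\varepsilon_0$ implies $|yo|<\frac14$.*

*Proof.* Let $z$ be a common point of the two segments, say on $ob$. Then
$$|zo|\le1-|zb|\le|yb|-|zb|\le|zy|,\qquad\text{so}\qquad |xo|\le|xz|+|zo|\le|xy|.$$
This proves the first claim.

If the second claim failed, compactness would give intersecting segments with $|ab|\le2$, $|xy|\le2\le|xo|$ and $|yo|\ge\frac14$, where $x$ and $y$ are at distance at least $1$ from $a$ and $b$. The displayed inequalities still hold. They force $|xo|=|xy|=2$ and place $z$ on both $xo$ and $xy$. Since $|zo|\le1$, we have $z\ne x$. Hence $y=o$, a contradiction. ∎

**Lanes and traps.** Fix a shortest free path between every two sites of a component $F$. A *lane* of $F$ is a subpath of one of these paths that avoids the auras of all sites of $F$. Its points are *lane points*.

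For a neck $ab$, let $c$ be either of the two points at distance $2$ from both $a$ and $b$. The closed triangle $abc$, minus the closed unit disc about $c$, is a *trap*.

**Lemma 3.** *A lane point lies in no trap, and it is at distance at least $\frac12$ from the midpoint of every neck.*

*Proof.* Suppose a lane point $y$ lies in a trap. Any two points of the trap are less than $2$ apart, so the sites at the ends of the shortest path through $y$ are outside it. Every free point on the boundary of the trap lies on its circular arc. Hence $y$ lies on a subpath that joins two points of this arc, avoids $D_1(c)$, and leaves the circle. Radial projection shows that this subpath is strictly longer than the arc between its ends. This contradicts Lemma 1(c).

Now let $|ab|=2r$, and let $y$ be a free point at distance less than $\frac12$ from the midpoint. One of $a,b$ is closer to $y$ than $\sqrt{r^2+1/4}$, so $r^2>\frac34$. The two triangles on $ab$ form a rhombus of inradius $\frac r2\sqrt{4-r^2}>\frac34$, which therefore contains $y$. Both apexes are more than $\sqrt3-\frac12>1$ from $y$. So $y$ lies in a trap. ∎

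**Links.** Fix a component $F$, ignore the robots outside it, and fix a class of motions that is closed under reversal and concatenation. Two sites $p,q$ of $F$ are *linked* if, for every set $X$ of other sites of $F$, such a motion takes robots on $X+p$ to $X+q$. Every site is linked to itself. Part (a) below is the usual argument for unlabeled pebbles [3, 10].

**Lemma 4.** *(a) Being linked is an equivalence relation. If it has only one class, any set of sites of $F$ can be moved to any other set of the same size.*

*(b) Suppose that two sites of $F$ are linked whenever their closed auras share a point of $F$. If there are several classes, then some lane has ends $y,y^*$ with $|yp|=|y^*p^*|=2$ for two sites $p,p^*$ of $F$ that are not linked.*

*Proof.* (a) Let $q$ be linked to $p$ and to $r$. To replace $p$ by $r$, use the link $pq$ and then the link $qr$ if $q$ is vacant. Use them in the opposite order if $q$ is occupied. For the second statement, replace one site at a time.

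(b) Follow the fixed shortest path between two sites that are not linked, and let $\mathcal C$ be the class of the first. Let $y^*$ be the first point in the closed aura of a site $p^*\in F$ outside $\mathcal C$. Let $y$ be the last earlier point in the closed aura of a site $p\in\mathcal C$. The subpath between them is the required lane. ∎

## 3 Lower bounds with few edges

Both constructions use the same pieces. Note that $(1+\lambda)^2=12\lambda$. Put $b=(0,0)$, $c=(-2,0)$ and $\nu(\alpha)=(\cos\alpha,\sin\alpha)$. Given $k\ge1$ and $0<\gamma\le\pi/2$, define angles $\alpha_0<\dots<\alpha_k=\gamma$ by
$$\tan(\alpha_i/2)=\lambda^{i-k}\tan(\gamma/2).$$
Let $\nu_i=\nu(\alpha_i)$ and $\tau=\nu(\alpha_0-\pi/2)$. Let $w_i$ be the intersection of the tangents to the unit circle about $b$ at $\nu_{i-1}$ and $\nu_i$.

The workspace is symmetric about an *axis* parallel to $\nu_k$, chosen in one of two ways.

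- **Type I:** $\gamma=\pi/2$, and the axis passes through $(-1,0)$.
- **Type II:** $\gamma=\pi/6-\lambda^{-k}$, and the axis passes through $c$.

The workspace is the union of the following pieces and their mirror images.

- The *hall* is the convex polygon whose vertices are $c,b,2\nu_0,2w_1,\dots,2w_k$ and their mirror images.
- The *pocket* is the rectangle with corners $b,\ \tau,\ \tau+2\nu_0,\ 2\nu_0$.
- The *corridor* is $[-2,0]\times[-L,0]$ for a large $L$. Its *mouth* is the segment $cb$.

A thin obstacle spike with tip $b$ separates the pocket from the corridor. In Type I the corridor is its own mirror image, and we get a simple polygon with $2k+8$ edges. In Type II there are two corridors and $2k+11$ edges.

**Lemma 5.** *(a) A point $z$ of the hall, on the axis or on the same side of it as $b$, is free if and only if $|zb|\ge1$, $|zc|\ge1$, and $\langle z,\nu_i\rangle\le1$ for all $i$.*

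*(b) A robot can leave the hall only through the midpoint of a mouth.*

*(c) Two robots in the hall never lie on a common ray from $c$.*

*Proof.* (a) The hall, the pocket and the corridor lie in each half-plane $\langle\cdot,\nu_i\rangle\le2$. So do their mirror images, since reflection moves points on the side of $b$ in direction $\nu(\gamma+\pi/2)$. This gives necessity.

Conversely, $z$ has a nonnegative ordinate and $\langle z,\tau\rangle\le0$. So its nearest point on the edges from $b$ to $\tau$ and from $b$ to $(0,-L)$ is $b$. Its nearest point on the edge from $c$ to $(-2,-L)$ is $c$. The other edges on its side lie on the lines $\langle\cdot,\tau\rangle=1$ and $\langle\cdot,\nu_i\rangle=2$, or at the far end of the corridor. Mirrored edges are no nearer.

(b) The only free point of the pocket is $\nu_0$, which belongs to the hall. The only free point of a mouth is its midpoint.

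(c) By (a), the free points of the hall lie in the convex hull of $c,b,\nu_0,w_1,\dots,w_k$ and their mirror images. We have $|c\nu_0|^2=5+4\cos\alpha_0<9$. With $t=\tan(\alpha_{i-1}/2)$ and $\rho=\lambda t^2$,
$$w_i=\frac{\big(1-\rho,\ (1+\lambda)t\big)}{1+\rho},\qquad |cw_i|^2=\frac{(3+\rho)^2+12\rho}{(1+\rho)^2}=9-\frac{8\rho^2}{(1+\rho)^2}<9.$$
The remaining vertices are $b$, $c$, or no farther from $c$ than their mirror images. So every free point of the hall has distance in $[1,3)$ from $c$. Two such points on one ray are less than $2$ apart. ∎

**Lemma 6.** *For every $n\ge10$ and every $\beta$, there is an unsolvable balanced instance with two robots, at most $n$ edges, bichromatic separation $\beta$, and $\mu=4-O(\lambda^{-n})$.*

*Proof.* Use Type I with $k=\lfloor(n-8)/2\rfloor$. The starts are $\nu_0$ and its mirror image. Their distance is $2+2\cos\alpha_0=4/(1+\lambda^{-2k})$. Place the targets on the midline of the corridor, far from the hall and from each other. By Lemma 5(a), the arc $\nu(\alpha)$, $\alpha_0\le\alpha\le\pi$, is free. Hence all four sites lie in one component.

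In a solution, consider the first moment at which a robot is at $(-1,0)$. Until then both robots are in the hall. Their polar angles about $c$ lie in $[0,\pi]$ and are never equal. The robot that starts on the left has the larger angle initially, so its angle stays positive and it is not at $(-1,0)$. By symmetry, neither is the other robot. This is a contradiction. ∎

**Lemma 7.** *For every $n\ge13$ and every $\mu$, there is an unsolvable balanced instance with two robots, at most $n$ edges, monochromatic separation $\mu$, and $\beta=3-O(\lambda^{-n/2})$.*

*Proof.* Use Type II with $k=\lfloor(n-11)/2\rfloor$. Place a start at $\nu_0$ and a target at its mirror image. Their distance is
$$4\sin\gamma+2\sin(\gamma-\alpha_0)=3-O(\lambda^{-k}).$$
They lie in one component, because the arc from $\nu_0$ to $\nu_k$ and the perpendicular from $\nu_k$ to the axis are free by Lemma 5(a).

Place the second start deep in one corridor and the second target deep in the other. They also lie in one component, because the unit arc about $c$ between the two mouths is free.

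The segment from $b$ to its mirror image has length $4\sin\gamma<2$ and contains no free point. So the first robot stays in the hall, with polar angle about $c$ in $[0,2\gamma]$. The second robot must cross the hall from one mouth to the other, and its angle then sweeps this whole interval. At some moment the two angles agree, contradicting Lemma 5(c). ∎

## 4 A single free space component

### 4.1 Preliminaries

The polygons of Section 3 have edges that converge geometrically to a point. We will show that this feature is unavoidable. A *fan of size $J$ at a point $z$* is a sequence of distinct edges $e_1,\dots,e_J$ of $\mathcal W$ such that $e_j$ passes within $\lambda^{-j}$ of $z$.

Fix Cartesian coordinates $(u,v)$, a constant $K\ge1$, and numbers $0<\eta<\theta$. Put
$$f(u)=-\frac{u^2}{2}-K(\eta u+u^3),\qquad g(u)=-\frac{u^2}{6}+K\eta u.$$
Up to the error terms, these describe tangent circles of radii $1$ and $3$.

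An *arm* is a free path that starts at $u\le\eta$, ends on first reaching $u=\theta$, and satisfies $f(u)\le v\le g(u)$ wherever $u\ge\eta$. For $u\in[\eta,\theta]$, let $x_u$ be the point of the arm with first coordinate $u$ and largest $v$. The arm is *confined* if, for every such $u$, the segment from $x_u$ to $(u,g(u))$ contains a point that is not free.

**Lemma 8.** *Let $\theta$ be sufficiently small in terms of $K$, and let $\eta$ be sufficiently small in terms of both. If there is a confined arm, then $\mathcal W$ has a fan of size $\log_\lambda(1/\eta)-O(1)$ at $(0,1)$. The implied constant depends only on $K$ and $\theta$.*

*Proof.* For each $u$, pick a non-free point $w_u$ on the segment in the definition. It is within distance $1$ of $x_u$, so it lies in $\mathcal W$. Hence it is at distance less than $1$ from some edge $E(u)$.

*The range of one edge.* We claim that if $u'<u$ and $E(u')=E(u)$, then
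$$u'>u/\lambda-18K(\eta+u^2).\tag{2}$$
We may assume $u'\le u/\lambda$. Then $\bar u=(u+u')/6$ lies in $[u',u]$.

The open unit neighborhood of an edge is convex, so the segment $w_{u'}w_u$ has no free point. The arm has a subpath that crosses the strip between $u'$ and $u$. This subpath starts at a smaller $v$ than the segment and cannot cross it. Therefore $f(\bar u)$ is less than the value at $\bar u$ of the linear interpolant of $g$ between $u'$ and $u$:
$$-\frac{\bar u^2}{2}-K(\eta\bar u+\bar u^3)<\frac{uu'}6-\bar u^2+K\eta\bar u .$$
Rearranging,
$$(u/\lambda-u')(\lambda u-u')=(u+u')^2-12uu'<144Ku(\eta+u^2).$$
Since $\lambda u-u'\ge8u$, inequality (2) follows.

*Counting.* Put $u_0=\theta/2$ and $u_{j+1}=u_j/\lambda-18K(\eta+u_j^2)$. Keep the terms as long as they are at least $2\eta$. By (2), the edges $E(u_j)$ are distinct. Since $u_j\le\theta\lambda^{-j}$, summing the recurrence gives
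$$\lambda^ju_j\ge\theta/2-O(K\theta^2)-O(K\eta\lambda^j).$$
For small $\theta$, the sequence therefore has at least $\log_\lambda(1/\eta)-O(1)$ terms.

*Locating the edges.* In this step, implied constants depend only on $K$. Let $2\eta\le u\le\theta/2$, and take $b\in E(u)$ with $|bw_u|<1$. Every free point $x$ has $|bx|\ge1$, and hence
$$\langle b-w_u,\,x-w_u\rangle<\tfrac12|xw_u|^2.$$
For $x=x_{u/2}$ and $x=x_{2u}$, the vector $x-w_u$ equals $(-u/2,O(u^2))$ and $(u,O(u^2))$, respectively. So the first coordinate of $b$ is $O(u)$.

Also $|bw_u|\ge1-|x_uw_u|=1-O(u^2)$. Thus $b$ is within $O(u)$ of $(0,1)$ or of $(0,-1)$. The latter is impossible, since $b$ would then be closer to $x_u$ than to $w_u$. So $E(u_j)$ passes within $O(\theta\lambda^{-j})\le\lambda^{-j-1}$ of $(0,1)$, and these edges form a fan. ∎

### 4.2 Reaching a lane

For the rest of this section, let $\mu=\beta=4-\varepsilon$ and $\eta=\sqrt\varepsilon$. We choose a large absolute constant $K$, then a small constant $\theta$, and finally assume that $\varepsilon$ is small enough.

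Fix a component $F$ and ignore the robots outside it. A motion in $F$ is *admissible* if every point that it visits in the aura of a site outside $F$ is within $\frac14$ of a lane point. This condition will let us combine the components in Section 5. In this section, links refer to admissible motions.

**Lemma 9.** *Let $p\ne q$ be sites and let $|zp|,|zq|\le2+2\varepsilon$. Then $z$ is within $O(\eta)$ of the midpoint of $pq$, and more than $3.3$ from every other site. If $p,q,z\in F$ and $|zp|,|zq|\le2$, then $p$ and $q$ are linked.*

*Proof.* Let $o$ be the midpoint. The median formula gives $|zo|^2=O(\varepsilon)$, and $|ro|^2\ge12-O(\varepsilon)$ for every other site $r$. This proves the first claim.

By (1), every point of $\pi(p,z)$ and $\pi(q,z)$ is within $2-\varepsilon$ of $p$ or $q$, or within $O(\eta)$ of $z$. So these detours join $p$ to $q$ and avoid all other auras. ∎

A site $p\in F$ *serves* a lane $\ell$ if, for every set $X$ of other sites of $F$, an admissible motion takes $X+p$ to $X+y$ for some $y\in\ell$. The choice of $y$ is immaterial, since a robot can move along $\ell$ whichever sites of $F$ are occupied.

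**Lemma 10.** *Let $\ell$ be a lane with ends $y,y^*$, where $|yp|=|y^*p^*|=2$ for two sites $p,p^*$ of $F$ that are not linked. Then some site linked to $p$ serves $\ell$, or $\mathcal W$ has two edge-disjoint fans of size $\log_\lambda(1/\eta)-O(1)$.*

*Proof.* Assume that no site linked to $p$ serves $\ell$. We first find a configuration like that of Lemma 6. We then show that both of its arms are confined.

*Step 1: a second site.* By (1), each point of $\pi(p,y)$ is within $2-\varepsilon$ of $p$ or within $O(\eta)$ of $y$. So moving along this detour is admissible whenever it is collision-free. Since $p$ does not serve $\ell$, the detour has a point $z$ in the aura of another site $q\in F$, and $|zy|=O(\eta)$. By Lemma 9, $q$ is linked to $p$.

Choose coordinates with
$$y=(0,0),\qquad p=(-2,0),\qquad q=d(\cos\varphi,\sin\varphi),\qquad 0\le\varphi\le\pi.$$
Here $d\ge2$, because $y$ is a lane point. The point $o_p=(-1,0)$ is within $1$ of $z$, so $|o_pq|<3$. The median formula gives $d^2<20-|pq|^2\le4+8\varepsilon$.

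Thus Lemma 9 applies to $y$. It shows that $\varphi=O(\eta)$, so $q=(2+O(\varepsilon),O(\eta))$. It also shows that all sites other than $p$ and $q$ are more than $3.3$ from $y$.

*Step 2: two obstacle points.* Write $z=(z_1,z_2)$. We have $z_1\le0$. Moreover $\langle z,q\rangle>0$, because $|zq|<2\le d$. Hence $\varphi>0$, $z_2>0$, and
$$|z_1|<z_2\tan\varphi=O(\varepsilon).$$
Since $z_2>0$, the point $z$ is a limit of points in caps of obstacle points below $py$. A limit $a'=(a'_1,a'_2)$ of those obstacle points satisfies $-2\le a'_1\le0$, $a'_2\le0$ and $|a'z|\le1\le|a'y|$. Thus $\langle z,a'\rangle>0$, which gives
$$|a'_2|<2|z_1|/z_2<2\tan\varphi.$$
So there is a point $a\in\mathcal O$ strictly below the segment $py$ and within $O(\eta)$ of it.

Next we find a point $b\in\mathcal O$ on or below the line $yq$ and within $O(\eta)$ of the segment $yq$. This is trivial if the segment meets $\mathcal O$. Otherwise $\pi(q,y)$ is defined and free. By (1) and Step 1, it avoids all auras except those of $p$ and $q$. Since $q$ does not serve $\ell$, it enters the aura of $p$. The preceding argument, with $p$ and $q$ exchanged, gives a point $b$ on the side of the line $yq$ opposite to $p$. That is the lower side.

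As $p,y,q$ are free, we have
$$a=(-1+O(\varepsilon),O(\eta)),\qquad b=(1+O(\varepsilon),O(\eta)).$$
The point $z$ is strictly above the line $yq$. So $b$ is strictly below the segment $zq$, at distance $O(\eta)$.

*Step 3: two arms.* Let $o_q=(1+O(\varepsilon),O(\eta))$ be the midpoint of $qz$. The detour $\pi(q,z)$ avoids $D_1(b)$ and stays within $1$ of $o_q$. The chord of $b$ covers all but $O(\varepsilon)$ of the segment $qz$, and over this chord the detour runs above the segment. Hence the detour follows the upper unit semicircle about $(1,0)$ from right to left, within distance $O(\eta)$.

Give $q$ its own frame $(u,v)$, with origin $q$, with $u$ pointing up and $v$ pointing horizontally away from $y$. Cut the detour when it first reaches $u=\theta$. The initial piece stays within $O(\theta)$ of $q$. In this frame, both $b$ and $o_q$ have coordinates $(O(\eta),-1+O(\varepsilon))$. So the points of the piece with $u\ge\eta$ satisfy
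$$v=-1+O(\varepsilon)+\sqrt{1-(u+O(\eta))^2}=-\frac{u^2}{2}+O(\eta u+u^3).$$
For large $K$ and small $\theta$, the piece is an arm. In the same way, using $a$ and $o_p$, the detour $\pi(p,y)$ begins with an arm in the corresponding frame of $p$.

We also need a *route* to $y$ from each site. The route of $p$ is $\pi(p,y)$. The route of $q$ is $\pi(q,z)$ followed by the part of $\pi(p,y)$ from $z$ to $y$. This last part has abscissae $O(\varepsilon)$ and hence ordinates $O(\eta)$. So the routes stay within $1+O(\varepsilon)$ of $o_p$ and $o_q$, respectively. By (1), they avoid all auras except those of $p$ and $q$.

*Step 4: stepping aside.* This step uses only facts that are symmetric in $p$ and $q$. Suppose that the arm of $q$ is not confined. Then for some $u\in[\eta,\theta]$, a free path $R$ leads from $q$ to the point $r=(u,g(u))$ of its frame. This path stays within $O(\theta)$ of $q$, so it avoids all other auras. In the next two estimates the implied constants do not depend on $K$, and we use $\varepsilon\le\eta u$.

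In the frame of $q$ we have $o_p=(O(\eta),-3+O(\varepsilon))$. Therefore
$$|ro_p|^2\ge9+6g(u)+u^2-O(\eta u)=9+6K\eta u-O(\eta u).$$
For large $K$, the point $r$ is thus at distance at least $2$ from the route of $p$.

Since $p^*$ is neither $p$ nor $q$, we have $|yy^*|>1.3$. Let $y'$ be the first point of $\ell$ at distance $\frac12$ from $y$. The segment $pq$ is covered by the two auras, as $|pq|\le|pz|+|zq|<4$. So the lane stays below this segment between $y$ and $y'$.

In the frame of $q$, a point $w=(u_w,v_w)$ on that part of the lane has $u_w\le O(\eta)$, $-3\le v_w\le-1$ and $|wq|\ge2$. Hence, for large $K$,
$$|rw|^2\ge|wq|^2-2uu_w+2|v_w|\,g(u)+u^2\ge4+2K\eta u-O(\eta u)\ge4.$$

There are now two cases.

- *Every point of $R$ is at least $2$ from $y'$.* Move the robot on $q$, if there is one, along $R$ to $r$. Move the robot on $p$ along its route and then along $\ell$ to $y'$. Finally return the first robot to $q$. This shows that $p$ serves $\ell$.

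- *Some $x\in R$ has $|xy'|<2$.* Then $|y'q|\le2+O(\theta)$. The point $y'$ is at distance $\frac12+O(\eta)$ from the midpoint of $pq$, so the median formula gives $|y'p|^2\ge4.5-O(\theta)$. Thus $y'$ is more than $2.1$ from every site except $q$. By (1) with $\delta=O(\theta)$, every point of $\pi(x,y')$ is within $2-\varepsilon$ of $q$ or within $0.1$ of $y'$. The robot on $q$ can therefore follow $R$ to $x$, and then $\pi(x,y')$, without entering another aura. This shows that $q$ serves $\ell$.

Both cases contradict our assumption. So the arm of $q$ is confined, and by symmetry so is the arm of $p$.

Lemma 8 now gives fans at the points $p-(1,0)$ and $q+(1,0)$ of the original coordinates. An edge belonging to both would pass within $1/\lambda+O(\eta)<1$ of the free point $p$. Hence the fans are edge-disjoint. ∎

### 4.3 The motion plan

**Theorem 11.** *Consider a balanced instance with $\mu=\beta=4-\varepsilon$, where $\varepsilon>0$ is sufficiently small. Then $\mathcal W$ has two edge-disjoint fans of size $\frac12\log_\lambda(1/\varepsilon)-O(1)$, or every component $F$, taken alone, has an admissible motion from $S\cap F$ to $T\cap F$.*

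*Proof.* Suppose there are no such fans. By Lemma 4(a), it suffices to show that all sites of $F$ are linked. If they are not, Lemmas 9 and 4(b) give a lane $\ell$ between two sites $p,p^*$ that are not linked.

Apply Lemma 10 at both ends of $\ell$. The lane is served by a site linked to $p$ and by a site linked to $p^*$. Two sites that serve the same lane are linked: perform the motion of the first, and then the reverse of the motion of the second. So $p$ and $p^*$ are linked, a contradiction. ∎

## 5 Multiple free space components

### 5.1 The monochromatic bound

Below separation $4$, two sites can reach across the same neck with their auras. The interference graph of Adler et al. [3] may then have cycles. However, such sites reach only points near the midpoint of the neck, and admissibility rules out any interference there.

**Theorem 12.** *There is a constant $\kappa>0$ such that every balanced instance in a simple polygon with at most $n$ edges and $\mu=\beta=4-\kappa\lambda^{-n}$ is solvable.*

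*More precisely, for sufficiently small $\varepsilon>0$, the workspace of any unsolvable balanced instance with $\mu=\beta=4-\varepsilon$ has two edge-disjoint fans of size $\frac12\log_\lambda(1/\varepsilon)-O(1)$.*

*Proof.* Two such fans force $n\ge\log_\lambda(1/\varepsilon)-O(1)$, so the second statement implies the first. Suppose there are no such fans. By Theorem 11, we can fix an admissible plan for every component.

Say that a site $x\in F'$ *disturbs* a component $F\ne F'$ if its aura contains a point visited by the plan of $F$. In that case draw an arc $F'\to F$ if $x$ is a start, and an arc $F\to F'$ if $x$ is a target. If this directed graph is acyclic, execute the plans in topological order. No occupied site then disturbs the plan being executed, so the instance is solved.

Suppose instead that there is a simple directed cycle. Its $i$th arc comes from a site $x_i$ and a visited point $y_i$ with $|x_iy_i|<2$. The sites $x_i$ are distinct, because all arcs caused by one start have the same tail, and all arcs caused by one target have the same head.

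By Lemma 1(a), some neck meets every path in $\mathcal W$ from $x_1$ to $y_1$. Let $o$ be its midpoint. The neck meets the segment $x_1y_1$. The rest of the cycle gives another such path, made of free paths and the segments $x_jy_j$ with $j\ne1$. So the neck also meets one of these segments.

For this $j$, Lemma 2 gives $|x_jo|<2$. Hence $|x_1o|>2-\varepsilon$, and Lemma 2 gives $|y_1o|<\frac14$. By admissibility, some lane point is then at distance less than $\frac12$ from $o$. This contradicts Lemma 3. ∎

### 5.2 The bichromatic bound

We now drop the assumption $\mu=\beta=4-\varepsilon$. A component $F$ is *pinned* by a lane $\ell$ of another component if every point of $F$ is at distance less than $2$ from $\ell$. A robot in such a component cannot get out of the way.

**Lemma 13.** *Let $\varepsilon>0$ be sufficiently small. If a pinned component has Euclidean diameter at least $3-\varepsilon$, then $\mathcal W$ has two edge-disjoint fans of size $\log_\lambda(1/\varepsilon)-O(1)$.*

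*Proof.* Let $F$ be pinned by $\ell$. By Lemma 1(a), there is a neck $ab$ that meets every path in $\mathcal W$ from $F$ to $\ell$.

Take any $x\in F$, and choose $y\in\ell$ with $|xy|<2$. The segment $xy$ meets $ab$ at a point $z$, and it contains neither $a$ nor $b$. So it crosses $ab$ transversally. In particular, $F$ avoids the line $ab$ and lies on one side of it. Let $c$ be the apex of the trap on the other side.

*The component lies in a sector.* The point $z$ is in the trap, and by Lemma 3 the point $y$ is not. So the segment $zy$ has a point $w$ that lies on the unit circle about $c$, or on $ac$ within $1$ of $a$, or on $bc$ within $1$ of $b$. In every case $|wc|\le1+|wy|$. In the second case, for example, $|wc|=2-|wa|$ and $|wy|\ge1-|wa|$. Therefore
$$|xz|+|zc|\le|xw|+|wc|\le|xy|+1<3.\tag{3}$$

If $x$ were outside the cone at $c$ spanned by $a$ and $b$, then $xz$ would cross a bounding ray beyond the neck, say at a point $z'$ beyond $b$. This would give
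$$|xz|+|zc|\ge|xz'|+|z'b|+2\ge3,$$
contrary to (3). So all of $F$ lies in this cone, at distances between $\sqrt3$ and $3$ from $c$. The angle of the cone is less than $\pi/3$.

*The component reaches both corners.* Let $s,t\in F$ satisfy $|st|\ge3-\varepsilon$. Put $r=|sc|$, $r'=|tc|$ and $\omega=\angle sct$. Then
$$(3-\varepsilon)^2\le(r^2+r'^2-rr')-rr'(2\cos\omega-1)\le9-3(2\cos\omega-1).$$
Thus $\omega\ge\pi/3-O(\varepsilon)$. We may assume that $s$ is within $O(\varepsilon)$ of the ray $ca$, and that $t$ is within $O(\varepsilon)$ of the ray $cb$.

Choose coordinates $(u,v)$ with $c=(0,-3)$, $a=(0,-1)$, and $u\ge0$ on the cone. Let $\theta$ be a small constant. A point of $F$ with $u\le\theta$ has $v\ge-3+\sqrt{3-\theta^2}>-1.3$. It lies outside $D_1(a)$ and inside $D_3(c)$, so
$$-\frac{u^2}{2}-u^3\le-1+\sqrt{1-u^2}\le v\le-3+\sqrt{9-u^2}\le-\frac{u^2}{6}.$$
A path in $F$ from $s$ to $t$ therefore begins with an arm, for $K=1$ and some $\eta=\Theta(\varepsilon)$. No point $(u,g(u))$ with $\eta\le u\le\theta$ belongs to $F$, so the arm is confined.

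Lemma 8 gives a fan at the point of the ray $ca$ at distance $4$ from $c$. Symmetrically, there is a fan on the ray $cb$. The segment between the two centers passes within $\sqrt3/2+O(\varepsilon)$ of $s$. An edge common to both fans would thus pass within $\sqrt3/2+1/\lambda+O(\varepsilon)<1$ of the free point $s$, which is impossible. ∎

**Theorem 14.** *There is a constant $\kappa>0$ such that every balanced instance in a simple polygon with at most $n$ edges, $\mu=30$ and $\beta=3-\kappa\lambda^{-n/2}$ is solvable.*

*More precisely, let $\varepsilon>0$ be sufficiently small. Consider an unsolvable balanced instance with $\mu=30$ in which every component containing a site has diameter at least $3-\varepsilon$. Then its workspace has two edge-disjoint fans of size $\log_\lambda(1/\varepsilon)-O(1)$.*

*Proof.* In a balanced instance, a component containing a site has diameter at least $\beta$. The two fans force $n\ge2\log_\lambda(1/\varepsilon)-O(1)$. So the second statement implies the first. Suppose there are no such fans.

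*Spreading the sites.* Consider a start $s$ and a target $t$ with $|st|<10$. Each start and each target belongs to at most one such pair. If the component of $s$ is not contained in $D_{10}(t)$, move the robot from $s$ until it first reaches distance $10$ from $t$. Otherwise the only target that this component can contain is $t$. By balance it does contain $t$, and we move the robot there.

During such a move the robot stays within $10$ of $t$, and every other robot is at least $20$ from $t$. Regard the resulting positions as the starts. Any two distinct sites are now at least $10$ apart, although a start may coincide with a target. Define the lanes with respect to these sites. By Lemma 13, no component containing a site is pinned.

*Moving within one component.* Let $\ell$ be a lane of a component $F'$ with ends $y,y^*$, where $|yp|=|y^*p^*|=2$ for distinct sites $p,p^*$ of $F'$. A *transfer* moves a robot along $\pi(p,y)$, then $\ell$, and then $\pi(y^*,p^*)$. This path avoids the auras of all other sites of $F'$. By Lemma 4, a sequence of transfers solves $F'$ taken alone.

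*Clearing the way.* It remains to carry out a transfer while the robots of the other components stand on sites. Let one of them be at $x\in F$, at distance less than $2$ from $\ell$. By Lemmas 1(a) and 2, all points of $F$ at distance less than $2$ from $\ell$ lie in one disc of radius $2$. Since $F$ is not pinned, the robot can move until it first reaches distance $2$ from $\ell$. In doing so it stays within $4$ of $x$.

Do this for all such robots. They stay at least $2$ from each other, at least $6$ from all other sites, and at least $4$ from the two detours. Perform the transfer, and then return them. In this way we solve the components one after another. ∎

Fans also require fine detail in the workspace. This gives bounds that do not depend on $n$.

**Corollary 15.** *There is a constant $\kappa>0$ with the following property. Suppose that non-adjacent edges of the simple polygon $\mathcal W$ are at least $\sigma$ apart, where $0<\sigma\le1$. Then a balanced instance is solvable if $\mu=\beta=4-\kappa\sigma^2$, or if $\mu=30$ and $\beta=3-\kappa\sigma$. As $\sigma\to0$, both bounds are tight up to the value of $\kappa$.*

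*Proof.* Suppose there are two edge-disjoint fans of size $J\ge3$. Then $\mathcal W$ is not a triangle, so two of the last three edges of a fan are non-adjacent. Hence $\sigma\le2\lambda^{2-J}$. For an unsolvable instance, this gives $\sigma=O(\sqrt\varepsilon)$ in Theorem 12 and $\sigma=O(\varepsilon)$ in Theorem 14.

For tightness, consider the polygons of Section 3. Non-adjacent edges are at distance $\Omega(1)$, with two kinds of exceptions. The gap across a spike has width at least $\sin\alpha_0$. The edges on the lines $\langle\cdot,\nu_i\rangle=2$ form a convex chain that turns by at most $\pi/2$ and whose edges have length $\Omega(\alpha_0)$, and so do their mirror images. Thus $\sigma=\Omega(\alpha_0)=\Omega(\lambda^{-k})$. The instances of Lemmas 6 and 7 have $\mu=4-O(\lambda^{-2k})$ and $\beta=3-O(\lambda^{-k})$, respectively. ∎

## 6 Conclusion

When the other separation is large, no simple polygon needs the full monochromatic separation $4$ or the full bichromatic separation $3$. The worst polygons with $n$ edges fall short by $\Theta(\lambda^{-n})$ and $\Theta(\lambda^{-n/2})$. In both cases two robots already achieve the worst order of magnitude.

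Our constant $\kappa$ is not explicit, and we have not tried to optimize the constant $30$. The plans are assembled from shortest paths, detours and short sidesteps, but we have not analyzed the time needed to compute them. Can the running time $O(n\log n+mn+m^2)$ of [3], for $m$ robots, be retained?

The base $\lambda$ is determined by the ratio $3$ between two curvatures. Does the same base govern every centrally symmetric translating robot with a smooth boundary of positive curvature?
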